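# Expansion Coding Asymptotically Doubles the Regret of Broadcasting to Many Noise Levels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Expansion coding places a separately encoded stream on each digit of the channel input. When the noise level is known, it approaches the capacity of the additive exponential noise (AEN) channel at high SNR. We determine its performance when one transmission must serve $K$ receivers whose noise amplitudes double from each receiver to the next and do not exceed the signal amplitude. The *regret* of a code is the largest gap, over the receivers, between capacity and total decoded rate.

For a class of noises that includes the exponential and the Gaussian, the least regret is $\frac12\ln K+O(1)$ nats, while that of expansion codes in any fixed base is $\ln K+O(1)$. The lower bound allows arbitrary component codes, any number of levels and joint decoding. It rests on an entropy inequality for random vectors with independent digit levels, in which the exponent 2 of the entropy power inequality is replaced by 1. The sum of two expansion codes attains $\frac12\ln K+O(1)$. For exponential noise, the binary carry-free expansion model has regret $\ln\ln K+O(1)$, so its error in total rate is unbounded in $K$.

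## I. Introduction

### A. Background

One way to signal over an analog channel is to write the input in base $q$ and give each digit its own code. Si, Koyluoglu, Appaiah and Vishwanath [1] showed that this loses almost nothing on the AEN channel. The binary digits of exponential noise are independent, so the channel splits into binary symmetric channels once the carries are removed. Decoding from the lowest level upward removes them and leaves a gap to capacity of $O(1/\mathrm{SNR})$ [1, Thm. 7]. The same authors proposed taking the method to networks, where parallel noisy levels might be more accurate than the deterministic model of [2].

A basic test of this proposal is one transmitter with receivers of different quality. Equivalently, the transmitter does not know the noise level and wants the receiver to decode as much as its channel permits [3]. Digits appear well suited to this task, since halving the noise should uncover one more bit. However, a weak receiver cannot decode the low levels, so it cannot remove their carries. We show that the resulting losses accumulate, whatever codes are used on the levels.

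### B. Contributions and Organization

We consider $K$ receivers with noise amplitudes $a_1,2a_1,\dots,2^{K-1}a_1$, none larger than the signal amplitude. The table gives the least regret, up to additive constants that depend only on the base and the noise law. The noise conditions (N1) and (N2), stated in Section III-B, cover exponential, Gaussian and Laplacian noise.

| Codes | Noise | Least regret |
|---|---|---|
| Unrestricted | (N1), (N2) | $\frac12\ln K$ |
| Expansion codes in a fixed base | (N1), (N2) | $\ln K$ |
| Sums of two expansion codes | (N1), (N2) | $\frac12\ln K$ |
| Unrestricted, in the binary carry-free model | exponential | $\ln\ln K$ |

The main result is the lower bound in the second row. It applies to all block codes with separately encoded levels and fixed geometric weights, including structured codes. The third row shows that one more stream per level removes the penalty. We also show that, on the AEN channel, the vanishing gap of [1] already fails for two receivers.

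Section II discusses earlier work. Section III treats the true channel, Section IV treats the carry-free model, and Section V concludes. Most proofs are in the appendices.

## II. Related Work

Verdú [4] found the capacity of the AEN channel, and the independence of exponential digits goes back to Marsaglia [5]. Bounds for an AEN broadcast channel with interference appear in [6]. The performance guarantees for expansion coding in [1] are achievability results for a single receiver.

Separate coding of levels originates with Imai and Hirakawa [7]. The closest broadcast results are positive. Tse and Yates [8] assign binary digits to two users and come within a constant gap of the capacity region of the fading Gaussian broadcast channel. Abotabl and Nosratinia [9] superpose two users' codewords inside each level and find numerically a very small loss for a fixed constellation. Our construction uses their superposition within levels. Our converse shows that, in total decoded rate, the loss of separately encoded digits is unbounded as the number of users grows. We know of no earlier converse of this kind.

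The deterministic model is known to have unbounded error for some nearly singular gain matrices [2]. Here there is one transmitter and every gain equals one.

For Gaussian noise, the first row of the table can be derived from the known capacity region [3], [10], and we do not claim it as new. A related loss of $\frac12\ln K$ appears in [11]. We follow Bergmans [10] in turning an entropy inequality into a broadcast converse. Lemma 1 combines submodularity of the entropy of sums [12], [13] with the argument behind Shearer's lemma [14].

## III. Expansion Coding for Many Noise Levels

### A. Intuition

Suppose a receiver leaves undecoded a part $V$ of the signal that is about $e^g$ times wider than its noise. That receiver loses about $g$ nats. In addition, every stronger receiver loses the amount $\lambda$ by which the last doubling of the noise increases the entropy of $V$ plus noise. The regret is therefore roughly $g+K\lambda$.

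If $V$ has a smooth density, then $\lambda\approx e^{-2g}$, and the best $g$ gives $\frac12\ln K$. If $V$ consists of the low digits, it is uniform on an interval. The noise crosses an end of that interval, causing a carry, with probability about $e^{-g}$. Then $\lambda\approx e^{-g}$, which gives $\ln K$. The converse must show that codes with memory cannot hide these sharp ends.

### B. Problem Setup

Logarithms are natural, and $H_b$ is the binary entropy function. The noise $Z$ satisfies two conditions.

- **(N1)** It has a density bounded by $c_1^{-1}e^{-c_1|z|}$ for some $c_1>0$.
- **(N2)** $2Z$ has the law of $Z+N$, where $N$ is independent of $Z$ and the law of $N$ dominates a positive multiple of Lebesgue measure on some interval.

For standard Gaussian noise, $N$ is Gaussian with variance 3. For unit-mean exponential noise, $N$ is zero with probability $1/2$ and otherwise a copy of $2Z$. For Laplacian noise the same holds with probability $1/4$.

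When added to a vector, $Z$ denotes a vector of independent copies. Constants $c>0$, and those implied by $O(\cdot)$ and $\lesssim$, depend only on the law of $Z$ and an integer base $q\ge2$.

Receiver $k\in\{1,\dots,K\}$ observes
$$Y_k=X+a_kZ,\qquad a_k=2^{k-1}a_1,$$
where $X\in\mathbb R^n$. The input constraint is either $X_t\ge0$ and $\frac1n\sum_t\mathbb EX_t\le P$, as in [1], or $\frac1n\sum_t\mathbb EX_t^2\le P^2$. We assume $K\ge2$ and $P\ge a_K$.

Both constraints allow every input in $[0,P]^n$, and both imply $\frac1n\sum_t\mathbb E|X_t|\le P$. A uniform input and the scalar bound $h(Y)\le\ln(2e\,\mathbb E|Y|)$ show that receiver $k$ alone has capacity
$$C_k=\ln(P/a_k)+O(1).\tag{1}$$
For the AEN channel, $C_k=\ln(1+P/a_k)$ [4].

The messages $M_1,\dots,M_K$ are independent and uniform, with rates $R_1,\dots,R_K$. Receiver $k$ must decode $M_k$ with vanishing error probability. By (N2) it can simulate all weaker receivers, so it decodes the total rate $T_k=R_k+\dots+R_K$. The **regret** is
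$$\max_k\,(C_k-T_k).$$

An **expansion code** splits each $M_k$ into independent parts $M_{k,l}$, indexed by finitely many levels $l\in\mathbb Z$. The encoder of level $l$ maps $(M_{1,l},\dots,M_{K,l})$ to a word $B_l\in\{0,\dots,q-1\}^n$, and the input is
$$X=x_0+s\sum_l q^lB_l.\tag{2}$$
The offset $x_0$, the scalar $s>0$, the set of levels, the encoders and the decoders are arbitrary and may depend on $n$.

A random vector of the form (2) has **independent levels** if the vectors $B_l$ are independent. Any dependence within a level is allowed. Unused levels are set to zero.

### C. An Entropy Inequality for Independent Levels

Let $V\in\mathbb R^n$ have finite mean and be independent of $Z$. For $a>0$, put $W=V+aZ$ and
$$\lambda=\tfrac1n\big[h(V+2aZ)-h(V+aZ)\big],\qquad g=\tfrac1nI(V;V+2aZ).$$
For a law $\mu$ on $\mathbb R$ with finite mean, let
$$\Delta(\mu)=h(W+A)-h(W)=I(A;W+A),$$
where $A$ is independent of $W$ and has i.i.d. coordinates with law $\mu$. The first lemma lets us exchange one added noise for another.

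**Lemma 1.** *If probability laws with finite means satisfy $\mu^{*j}\ge\alpha\,(\nu*\nu')$ as measures, then $j\Delta(\mu)\ge\alpha\Delta(\nu)$.*

*Proof.* See Appendix A.

In the next two lemmas, $V=\sum_lq^lB_l$ has independent levels, and
$$a_0/q\le a\le a_0,\qquad a_0=1/(2\pi\,\mathbb E|Z|).\tag{3}$$
Let $\xi$ be uniform on $\{0,1\}^n$ and independent of everything else, and set
$$d=\tfrac1nI(\xi;W+\xi).$$
If $d$ is small, so that a unit shift is hard to detect, then the low digits of a scalar $V$ must be nearly uniform.

**Lemma 2.** *There is a constant $c_0>0$ with the following property. If $n=1$, $Q=q^L$ with $L\ge0$, and $dQ\le c_0$, then $\lfloor V\rfloor\bmod Q$ takes each value with probability between $1/(2Q)$ and $2/Q$.*

*Proof.* See Appendix B.

Uniform marginals say little about a code, since even a repetition code has them. The next lemma bounds the redundancy of a whole level.

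**Lemma 3.** *For every $n$ and every $L\ge0$ with $dq^L\le1$,*
$$\ln q-\tfrac1nH(B_L)\lesssim\sqrt{dq^L}+q^{-L}.$$

*Proof.* See Appendix C.

These bounds sum to a constant over $L$, which leads to the second part of the following theorem.

**Theorem 4.** *Under (N1) and (N2), there is a constant $c\in(0,\frac12]$ such that, for all $n$ and $a>0$:*

1. *every $V$ with finite mean satisfies $\lambda\ge ce^{-2g}$;*
2. *every $V$ with independent levels satisfies $\lambda\ge ce^{-g}$.*

*Proof.* See Appendix D.

### D. The Regret of Expansion Coding

**Theorem 5.** *Assume (N1) and (N2), and fix $q\ge2$. Uniformly over $K\ge2$ and $P\ge a_K$, the infimum of the achievable regret is*

1. *$\frac12\ln K+O(1)$ for unrestricted codes;*
2. *$\ln K+O(1)$ for expansion codes;*
3. *$\frac12\ln K+O(1)$ for sums of two expansion codes that have the same weights and carry independent parts of the messages.*

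*Proof.* The constructions are in Appendix E. For the lower bounds, consider achievable rates with regret $G$. For a code of length $n$, define
$$\lambda_j=\tfrac1n\big[h(Y_{j+1}|M_{>j})-h(Y_j|M_{>j})\big],\qquad g_j=\tfrac1nI(X;Y_j|M_{\ge j}),$$
and let $S_k=\sum_{j=k}^{K-1}\lambda_j$.

Fano's inequality gives $nR_j\le h(Y_j|M_{>j})-h(Y_j|M_{\ge j})+o(n)$. Summing over $j\ge k$ yields
$$T_k\le\tfrac1nh(Y_K)-S_k-g_k-\ln a_k-h(Z)+o(1),\tag{4}$$
where $h(Z)$ is the entropy of one noise sample. Also, $\frac1nh(Y_K)\le\ln P+O(1)$. By (1), for large $n$ and all $k$,
$$g_k+S_k\le\Gamma,\qquad\text{where }\Gamma=G+O(1).\tag{5}$$

Let $\rho=2$ for unrestricted codes and $\rho=1$ for expansion codes. In an expansion code, the levels remain independent given any value of $M_{>j}$. Apply Theorem 4 to each conditional law of $X$ and use Jensen's inequality. With (5), this gives
$$\lambda_j\ge ce^{-\rho g_{j+1}}\ge ce^{-\rho(\Gamma-S_{j+1})}=:x_j.$$
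Since $x_j\le\frac12$, we have $1-e^{-\rho x_j}\ge x_j/2$. Therefore
$$e^{-\rho S_{j+1}}-e^{-\rho S_j}\ge e^{-\rho S_{j+1}}\,\frac{x_j}2=\frac c2\,e^{-\rho\Gamma}.$$
The left sides, for $j=1,\dots,K-1$, sum to at most one. Hence $\Gamma\ge\frac1\rho\ln K-O(1)$. ∎

For exponential or Gaussian noise, a receiver with an intermediate noise level can simulate the next weaker receiver. Serving every SNR in $[1,S]$ thus corresponds to $K=\Theta(\ln S)$. As $S\to\infty$, the least regret is $\frac12\ln\ln S+O(1)$, and that of expansion codes is $\ln\ln S+O(1)$.

### E. Two Receivers

**Corollary 6.** *On the AEN channel with $K=2$, every rate pair achieved by expansion codes satisfies*
$$C_1-R_1-R_2\ge ce^{-R_1}-a_1/P.$$
*There are arbitrarily large fixed $R_1$ for which unrestricted codes achieve*
$$C_1-R_1-R_2\le36\,(e^{R_1}-1)^{-2}+o(1)\qquad(P\to\infty).$$
*Hence the gap between expansion codes and the capacity region does not vanish at high SNR.*

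*Proof.* See Appendix F.

## IV. The Carry-Free Model

Deleting the carries from the binary expansion of the AEN channel gives the parallel channels of [1]. On each of finitely many levels, receiver $k$ observes
$$Y_{k,l}=B_l\oplus Z_{k,l}.$$
Its noise bits are independent across levels and time, and equal one with probability
$$\theta_{k,l}=\frac1{1+e^{2^l/a_k}}.$$
The input $X=\sum_l2^lB_l$ obeys the mean constraint. Here the levels may be encoded jointly. We measure regret against the AEN capacities $C_k$.

**Theorem 7.** *Uniformly over $K\ge2$ and $P\ge a_K$, the infimum of the achievable regret in the carry-free model is $\ln\ln K+O(1)$.*

*Proof.* See Appendix G.

By Theorems 5 and 7, the model admits total rates that every code for the true channel misses, at some receiver, by at least $\frac12\ln K-\ln\ln K-O(1)$. The deterministic model, in which all levels above the noise are error-free, has regret $O(1)$. Keeping the noise of each level therefore corrects only a vanishing fraction of the deterministic model's error in this problem.

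## V. Conclusion

For $K$ receivers with doubling noise amplitudes, expansion coding in a fixed base has asymptotically twice the optimal regret. Better component codes or decoders cannot remove the penalty, but a second stream on each level does.

These statements concern total decoded rates and are compatible with a constant gap per message. They do not cover a base that grows with $K$, or encoders that move between levels within a block.

## Appendix A: Proof of Lemma 1

Write $\Phi(A)=h(W+A)-h(W)$. For independent $W,A,A',A''$, data processing gives
$$\begin{aligned}\Phi(A+A')-\Phi(A')&=I(A;W+A+A')\\&\ge I(A;W+A+A'+A'')\\&=\Phi(A+A'+A'')-\Phi(A'+A'').\end{aligned}\tag{6}$$
Taking $A'=0$ shows that $\Phi$ is subadditive, so $\Delta(\mu^{*j})\le j\Delta(\mu)$.

Let $A$ be i.i.d. with law $\nu$. Let $A_S$ denote $A$ with the coordinates outside $S$ set to zero, and write $[t]=\{1,\dots,t\}$. Adding the coordinates of a fixed set $S$ in increasing order and using (6), we get
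$$\Phi(A_S)\ge\sum_{t\in S}\big[\Phi(A_{[t]})-\Phi(A_{[t-1]})\big].$$

Now let $S$ contain each index independently with probability $\alpha$. By hypothesis, an i.i.d. vector with law $\mu^{*j}$ can be written as $A_S+A'$, with $A$ independent of $(S,A')$. Conditioning on $(S,A')$ does not increase entropy, so
$$\Delta(\mu^{*j})\ge\mathbb E_S\,\Phi(A_S)\ge\alpha\Delta(\nu).\qquad∎$$

## Appendix B: Proof of Lemma 2

Write $W=\lfloor V\rfloor+E$, where $E=\sum_{l<0}q^lB_l+aZ$ is independent of $\lfloor V\rfloor$. By (N1) and (3), its density satisfies
$$f_E(x)\lesssim e^{-c|x|}.\tag{7}$$
The variable $E$ is the sum of three independent terms: $B_{-1}/q\in[0,1-1/q]$, a term in $[0,1/q]$, and $aZ$. Hence, for $|\omega|\le\pi$,
$$|\mathbb Ee^{i\omega E}|\ge\sin\frac\pi{2q}\cdot\cos\frac\pi{2q}\cdot(1-\pi a\,\mathbb E|Z|)\gtrsim1.\tag{8}$$

Let $\pi_l$ be the law of $B_l$ and $p_l$ the law of $\lfloor V\rfloor\bmod q^l$. We claim that if $\frac12\le q^lp_l\le2$ everywhere, then
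$$|q\pi_l(b)-1|\le c_2\sqrt{dq^l}\quad\text{for every digit }b,\tag{9}$$
with a constant $c_2$ that does not depend on $c_0$.

Put $m=q^{l+1}$ and $p=p_{l+1}$, so that $p\le2q/m$. By (7), the density $\varphi$ of $W\bmod m$ satisfies $\varphi\lesssim1/m$. Data processing and the bound $\ln2-H_b(\frac{1+x}2)\ge x^2/2$ give
$$d\ge\frac14\int_0^m\frac{(\varphi(y)-\varphi(y-1))^2}{\varphi(y)+\varphi(y-1)}\,dy\gtrsim m\int_0^m(\varphi(y)-\varphi(y-1))^2\,dy.$$
By Parseval's identity, the last expression equals
$$\sum_{\omega\in(2\pi/m)\mathbb Z}|1-e^{i\omega}|^2\,|\hat p(\omega)|^2\,|\mathbb Ee^{i\omega E}|^2.$$
Keep the $m$ frequencies in $(-\pi,\pi]$, use (8), and apply Parseval's identity on $\mathbb Z_m$. This gives
$$d\gtrsim m\sum_{j\in\mathbb Z_m}\big(p(j)-p(j-1)\big)^2.$$

Let $u=q^lp_l(0)$ and $v=q^lp_l(q^l-1)$. Since the digits are independent, the term $j=bq^l$ yields
$$|u\,\pi_l(b)-v\,\pi_l(b-1)|\lesssim\sqrt{dq^l},\qquad b\in\mathbb Z_q.$$
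Summing over $b$ gives $|u-v|\lesssim\sqrt{dq^l}$. As $u\ge\frac12$, it follows that $|\pi_l(b)-\pi_l(b-1)|\lesssim\sqrt{dq^l}$, which proves (9).

Choose $c_0$ so that $c_2\sum_{0\le l<L}\sqrt{dq^l}\le\frac12$ whenever $dq^L\le c_0$. Each value of $q^{l+1}p_{l+1}$ is a product of values of $q\pi_0,\dots,q\pi_l$. If (9) holds at these levels and $l<L$, that product lies in $[\frac12,e^{1/2}]$. Induction from $p_0=1$ completes the proof. ∎

## Appendix C: Proof of Lemma 3

Put $Q=q^L$ and $\eta=\ln q-H(B_L)/n$, and fix an integer $1\le w\le Q$. Let $\beta_w$ be the uniform law on $\{0,w\}$. We bound $\Delta(\beta_w)=I(\xi;W+w\xi)$ from both sides.

**Step 1: The upper bound.** By Stirling's formula, the binomial law $\beta_1^{*4w^2}$ gives mass $\gtrsim1/w$ to each of $2w$ consecutive central integers. The uniform law on these integers has $\beta_w$ as a convolution factor. Lemma 1 therefore gives
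$$\Delta(\beta_w)\lesssim w^2nd.\tag{10}$$

**Step 2: Discarding coordinates.** Let $d_t=I(\xi_t;W_t+\xi_t)$. The $\xi_t$ are independent, so $\sum_td_t\le nd$. Discard the coordinates with $d_tQ>c_0$ and number the others $1,\dots,n'$. Then $n-n'\le ndQ/c_0$.

From now on, all vectors are restricted to the retained coordinates, and Lemma 2 applies to each of these coordinates. The restriction $B$ of $B_L$ satisfies
$$n'\ln q-H(B)\ge n\eta-O(ndQ).\tag{11}$$
In the rest of this appendix, $B_t$ is the $t$-th coordinate of $B$.

**Step 3: Locating the carries.** Define
$$A=\sum_{l<L}q^lB_l+aZ,\qquad \mathsf C=\lfloor A/Q\rfloor,$$
where the sum runs over the levels below $L$. Also define
$$Y=W+w\xi,\qquad\bar Y=Y\bmod Q,\qquad\sigma_t=\mathbf 1\{\bar Y_t<w\}.$$
When $\xi_t=1$, adding $w$ to $A_t\bmod Q$ produces a carry exactly when $\sigma_t=1$. Hence
$$\lfloor Y_t/Q\rfloor\equiv B_t+\mathsf C_t+\sigma_t\xi_t\pmod q.\tag{12}$$
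The pair $(\sigma_t,\xi_t)$ is a function of $(A_t,\xi_t)$, so it is independent of the whole vector $B$.

Write $A_t=J_t+E_t$, where $J_t=\lfloor V_t\rfloor\bmod Q$ and $E_t$ is as in Appendix B. Given $(E_t,\xi_t)$, exactly $w$ values of $J_t$ make $\sigma_t=1$. By Lemma 2,
$$\Pr\{\sigma_t=1\}\ge\frac w{2Q}.\tag{13}$$

**Step 4: The cost of revealing $\mathsf C$.** By Lemma 2 and (7), the density of $A_t$ satisfies
$$\psi(x)\lesssim Q^{-1}e^{-c\,\mathrm{dist}(x,[0,Q])}.$$
The joint density of $(\mathsf C_t,\bar Y_t)$ at $(j,y)$ is
$$\psi_j(y)=\tfrac12\psi(jQ+y)+\tfrac12\psi\big(jQ+((y-w)\bmod Q)\big),$$
and $\sum_j\psi_j(y)\lesssim1/Q$.

Every law $(r_j)$ on $\mathbb Z$ has entropy at most $2\sum_{j\ne0}\sqrt{r_j}$, because $-r\ln r\le\min\{\sqrt r,1-r\}$. Applying this to the law of $\mathsf C_t$ given $\bar Y_t=y$, we obtain
$$H(\mathsf C_t|\bar Y_t)\lesssim Q^{-1/2}\sum_{j\ne0}\int_0^Q\sqrt{\psi_j}\lesssim Q^{-1/2}\int_{\mathbb R\setminus[0,Q]}\sqrt\psi\lesssim\frac1Q.\tag{14}$$

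**Step 5: A scalar inequality.** Let $U$ have law $\pi$ on $\mathbb Z_q$, and let $\zeta$ be an independent Bernoulli variable with any parameter $\theta$. We claim that
$$H(\zeta\mid U+\zeta\bmod q)\le\ln2-\frac{\ln q-H(U)}{32q^2}.\tag{15}$$
Put $\delta=\sum_b|(1-\theta)\pi(b)-\theta\pi(b-1)|$. By Pinsker's inequality, the left side of (15) is at most $\ln2-\delta^2/2$. Moreover $|1-2\theta|\le\delta$, so
$$\sum_b|\pi(b)-\pi(b-1)|\le2\delta+2|1-2\theta|\le4\delta.$$
Thus $\ln q-H(U)\le q\sum_b(\pi(b)-1/q)^2\le16q^2\delta^2$, which proves (15).

**Step 6: The lower bound.** By (12), the triple $(Y,\mathsf C,\xi^{t-1})$ determines $B^{t-1}$, $\sigma_t$ and $B_t+\sigma_t\xi_t\bmod q$. Given $B^{t-1}$ and $\sigma_t=1$, the variables $B_t$ and $\xi_t$ are independent, and the law of $B_t$ is its law given $B^{t-1}$ alone. Hence (13) and (15) give
$$H(\xi_t|Y,\mathsf C,\xi^{t-1})\le\ln2-\frac{w}{64q^2Q}\big[\ln q-H(B_t|B^{t-1})\big].$$
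Sum over $t$ and use $H(\xi|Y)\le H(\mathsf C|Y)+H(\xi|Y,\mathsf C)$. With (11) and (14), this yields
$$\Delta(\beta_w)\ge I(\xi;Y)\ge\frac{nw}{64q^2Q}\big[\eta-O(dQ)\big]-O(n/Q).$$
Comparison with (10) gives $\eta\lesssim wdQ+1/w$. The lemma follows on taking $w=\min\{Q,\lceil(dQ)^{-1/2}\rceil\}$, or $w=Q$ if $d=0$. ∎

## Appendix D: Proof of Theorem 4

Translating $V$, or multiplying $V$ and $a$ by the same positive number, changes neither $\lambda$ nor $g$. We may therefore assume (3). In part 2 we may also assume, after renumbering the levels, that $V=\sum_lq^lB_l$.

By (N2), $n\lambda=\Delta(\mu)$, where $\mu$ is the law of $aN$. Also $\mu\ge\alpha\nu$, where $\nu$ is uniform on an interval of length $ua$, and $\alpha,u>0$ are constants. Lemma 1 gives $n\lambda\ge\alpha\Delta(\nu)$.

*Part 1.* The entropy power inequality [15] states that
$$e^{2h(W+A)/n}\ge e^{2h(W)/n}+e^{2h(A)/n}$$
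for independent vectors in $\mathbb R^n$ with densities. Since $h(W)/n\le h(V+2aZ)/n=g+O(1)$ and $g\ge0$,
$$\lambda\ge\frac\alpha2\ln\big(1+u^2a^2e^{-2h(W)/n}\big)\gtrsim e^{-2g}.$$

*Part 2.* For a sufficiently large constant $j$, the density of $\nu^{*j}$ is $\gtrsim1$ on an interval of length 2. The uniform law on that interval has $\beta_1$ as a convolution factor. Lemma 1 thus gives $\lambda\gtrsim d$.

We have $d\le\ln2<1$. Also $d>0$, since otherwise Lemma 3 would fail at high unused levels. At least $\log_q(1/d)$ levels $L\ge0$ satisfy $dq^L\le1$. Summing Lemma 3 over them gives
$$\tfrac1nH(\lfloor V\rfloor)=\tfrac1n\sum_{L\ge0}H(B_L)\ge\ln(1/d)-O(1).$$

Each integer $\lfloor V_t+2aZ_t\rfloor-\lfloor V_t\rfloor$ has bounded absolute mean, and hence entropy $O(1)$. So $H(\lfloor V\rfloor\mid V+2aZ)=O(n)$ and $g\ge\ln(1/d)-O(1)$. Therefore $\lambda\gtrsim d\gtrsim e^{-g}$. ∎

## Appendix E: Constructions for Theorem 5

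It suffices to prove the upper bounds in parts 2 and 3. Take $\Lambda=K$ for part 2 and $\Lambda=\sqrt K$ for part 3.

**The inputs.** Let $P_0=P/2$, and use the weights $P_0q^l$ for $l<0$. Let $m_k$ be the least integer with $b_k:=P_0q^{m_k}\ge\Lambda a_k$, so that $b_k<q\Lambda a_k$. Let $\kappa$ be the least $k\le K$ with $m_k\ge0$, or $K$ if there is none. Receivers $k>\kappa$ get rate zero. By (1), they lose at most $\ln\Lambda+O(1)$.

On level $l$, send the digit $A_{1,l}+\dots+A_{\kappa,l}\bmod q$. The summands are independent, and each is a mixture of zero and a uniform digit. We choose the mixtures so that the $k$-th partial sum is a uniform digit with probability $\gamma_{k,l}$ and is zero otherwise. This is possible for any nondecreasing sequence in $[0,1]$ ending at $\gamma_{\kappa,l}=1$. For $k<\kappa$ we use two profiles:
$$\text{sharp: }\ \gamma_{k,l}=\mathbf 1\{l<m_k\},\qquad\qquad\text{gradual: }\ \gamma_{k,l}=\min\{1,2^{m_k-l}\}.$$
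Once $\gamma_{k,l}=1$, the later summands are taken to be zero.

Each profile produces a signal uniform on $[0,P_0]$. For part 2, $X$ is a sharp signal. For part 3, it is the sum of a sharp signal and an independent gradual signal. In both cases $0\le X\le P$.

**The rates.** Let $A_k$ collect all the summands with first index $k$, and let $\bar Y_k=Y_k\bmod P_0$. Give each summand its own random codebook. Successive decoding for independent inputs [15], in the order $A_\kappa,A_{\kappa-1},\dots$, achieves
$$R_k=I(A_k;\bar Y_k|A_{>k}).$$
Receiver $k$ can carry out the earlier decoding stages by (N2).

Only finitely many levels are needed. As the lowest retained level tends to $-\infty$, the finitely many conditional output densities stay bounded and converge in $L^1$ on the circle. Their entropies therefore converge, and we may compute with all levels present.

For $k\le\kappa$, the rates telescope as in (4). Since $h(\bar Y_j|A_{>j})\ge h(X\bmod P_0\mid A_{>j})$, we get
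$$T_k\ge\ln P_0-h(\bar Y_k|A_{\ge k})-\sum_{j=k}^{\kappa-1}I(Z;\bar Y_{j+1}|A_{>j}).\tag{16}$$

Fix $j<\kappa$, condition on $A_{>j}$, and measure in units of $b_j$.

- The circle has length $Q=q^{-m_j}$.
- The noise of receiver $j+1$ is $\varepsilon Z$, where $\varepsilon=2a_j/b_j\le2/\Lambda$.
- The sharp signal is a constant plus $U$, and the gradual signal is $J+U'$. Here $U,U',J$ are independent, $U$ and $U'$ are uniform on $[0,1]$, and $J\in\{0,\dots,Q-1\}$.
- Independently for each $i\ge0$, digit $i$ of $J$ is uniform with probability $2^{-i}$ and otherwise has a known value. In particular, $J$ has conditional entropy $O(1)$.

Taking $j=k-1$ shows that $h(\bar Y_k|A_{\ge k})\le\ln(\Lambda a_k)+O(1)$. For $k=1$ the same bound is immediate. By (1) and (16), the regret is at most $\ln\Lambda+O(1)$ provided that each term of the sum in (16) is $O(1/K)$. We verify this in the two cases.

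**One signal.** The term is at most $I(Z;U+\varepsilon Z)=h(U+\varepsilon Z)$. The density of $U+\varepsilon Z$ is $\varphi(y)=\Pr\{y-1<\varepsilon Z\le y\}$. By (N1),
$$-\varphi(y)\ln\varphi(y)\le\min\{\sqrt{\varphi(y)},\,1-\varphi(y)\}\lesssim e^{-c\,\mathrm{dist}(y,\{0,1\})/\varepsilon}.$$
The integral is $O(\varepsilon)=O(1/K)$.

**Two signals.** Let $p$ be the conditional law of $J$. The density $\varphi$ of $J+U+U'\bmod Q$ is positive. On each cell $[x,x+1]$, it runs linearly from $p(x-1)$ to $p(x)$.

The residues $x$ and $x-1$ differ in digit $i$ only if $q^i$ divides $x$. Every value of that digit has probability at least $2^{-i}/q$. Hence
$$\int_x^{x+1}|(\ln\varphi)'|=\Big|\ln\frac{p(x)}{p(x-1)}\Big|\le v(x):=\sum_{\substack{0\le i<\log_qQ\\ q^i\mid x}}\ln(q2^i).$$
The function $v$ does not depend on $A_{>j}$, and
$$\frac1Q\sum_xv(x)\le\sum_{i\ge0}q^{-i}\ln(q2^i)=O(1).$$

On the cell $[x,x+1]$ we have $|\varphi'|\le p(x)+p(x-1)$, and this bound has mean $2/Q$ over $A_{>j}$. Any translate of a cell is covered by two cells. So, for every $u\in\mathbb R$,
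$$\mathbb E\int_0^Q|\varphi'(y)|\,|(\ln\varphi)'(y+u)|\,dy\le\frac4Q\sum_xv(x)=O(1).\tag{17}$$

Bounding relative entropy by its symmetrization gives
$$\begin{aligned}D\big(\varphi(\cdot-\tau)\,\|\,\varphi\big)&\le\int_0^Q\big[\varphi(y-\tau)-\varphi(y)\big]\big[\ln\varphi(y-\tau)-\ln\varphi(y)\big]\,dy\\&=\int_0^\tau\!\!\int_0^\tau\!\!\int_0^Q\varphi'(y-r)\,(\ln\varphi)'(y-r')\,dy\,dr\,dr'.\end{aligned}$$
By (17), the mean of this over $A_{>j}$ is $O(\tau^2)$ for every real $\tau$. Finally,
$$I(Z;\bar Y_{j+1}|A_{>j})\le\mathbb E\,D\big(\varphi(\cdot-\varepsilon Z)\,\|\,\varphi\big)\lesssim\varepsilon^2\lesssim1/K.\qquad∎$$

## Appendix F: Proof of Corollary 6

For an expansion code, put $r=\frac1nI(X;Y_1|M_2)$. Then $r\ge g_2$ by (N2), and $r\ge R_1-o(1)$ by Fano's inequality. As in the proof of Theorem 5, $\lambda_1\ge ce^{-g_2}\ge ce^{-r}$.

We have $h(Y_2)\le n\ln(e(P+2a_1))$ and $\frac1nh(Y_2|M_2)=\lambda_1+r+\ln(ea_1)$. Therefore
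$$R_2\le\ln\frac{P+2a_1}{a_1}-r-ce^{-r}+o(1).$$
The function $r+ce^{-r}$ increases on $r\ge0$, and the logarithm is at most $C_1+a_1/P$. This proves the first claim.

For the second claim, let $V$ have density $\varphi(v)=v^2e^{-v}/2$ on $v>0$. Then $\mathbb EV=3$ and $\mathbb EV^{-1}=\mathbb EV^{-2}=\frac12$. For $\tau\ge0$, the bound $\ln(1+x)\ge x-x^2/2$ gives
$$D\big(\varphi(\cdot-\tau)\,\|\,\varphi\big)=\mathbb E\big[\tau-2\ln(1+\tau/V)\big]\le\tau^2/2.$$
Hence, for $b>0$,
$$h(bV+2a_1Z)-h(bV+a_1Z)\le I(Z;bV+2a_1Z)\le4a_1^2/b^2.$$

Use superposition coding [3], [15] with $X=U+bV$, where $U$ is independent of $V$ and exponential with mean $P-3b$. It achieves $R_1=I(V;bV+a_1Z)$ and $R_2=I(U;Y_2)\ge h(U)-h(bV+2a_1Z)$. Thus
$$R_1+R_2\ge\ln\frac{P-3b}{a_1}-\frac{4a_1^2}{b^2}.$$
The rate $R_1$ tends to infinity with $b$ and is at most $\ln(1+3b/a_1)$. So $4a_1^2/b^2\le36(e^{R_1}-1)^{-2}$. Letting $P\to\infty$ with $b$ fixed completes the proof. ∎

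## Appendix G: Proof of Theorem 7

*Achievability.* Let $\Lambda=2\ln K$, and use the levels with $\Lambda a_1\le2^l\le P/2$. Their weights sum to at most $P$. Assign level $l$ to the weakest receiver $k$ with $2^l\ge\Lambda a_k$, at rate $\ln2-H_b(\theta_{k,l})$.

Since $H_b(\theta)\le2\sqrt\theta$, the entropies $H_b(\theta_{k,l})$ on the levels assigned to any one receiver sum to at most $\sum_{i\ge0}2e^{-2^i\Lambda/2}\lesssim1/K$. Receiver $k$ decodes at least $\log_2(P/(\Lambda a_k))-2$ levels. The regret is therefore at most $\ln\Lambda+O(1)$.

*Converse.* Define $\lambda_j$, $g_j$ and $S_k$ as in Theorem 5, using discrete entropies. Adding unused levels does not affect a code, so we assume that all levels needed below are present. Put $H_j=\sum_lH_b(\theta_{j,l})$. Because $\theta_{j+1,l}=\theta_{j,l-1}$, we have $H_{j+1}-H_j\le\ln2$.

We bound $\frac1nI(X;Y_K)$ level by level. Level $l$ contributes $O(2^l/a_K)$ if $2^l<a_K$, at most $\ln2$ if $a_K\le2^l\le2P$, and at most $H_b(P2^{-l})$ otherwise. Hence
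$$\tfrac1nH(Y_K)\le H_K+\ln(P/a_K)+O(1)\le H_k+\ln(P/a_k)+O(1).$$
The telescoping in (4), with $H_k$ as the noise entropy, again gives (5).

Fix $j<K$. Receiver $j+1$ can be simulated by flipping each bit of $Y_{j,l}$ with a probability $\epsilon_l\in[\theta_{j+1,l}-\theta_{j,l},\,\frac12]$. For $2^l\ge a_j$, this gives $\epsilon_l\gtrsim e^{-2^l/a_j}$. Set
$$\eta_l=\ln2-\tfrac1nH(Y_{j,l}\mid Y_{j,<l},M_{>j}).$$
Expand $H(Y_{j+1}|M_{>j})$ by the chain rule over levels and times, and condition each term on the earlier bits of $Y_j$. By concavity, flipping a bit of entropy $x$ with probability $\epsilon$ raises its entropy by at least $2\epsilon(\ln2-x)$. Therefore
$$\lambda_j\ge\sum_l2\epsilon_l\eta_l.$$

On the other hand,
$$\sum_l\big[\ln2-\eta_l-H_b(\theta_{j,l})\big]=g_{j+1}-\lambda_j+H_{j+1}-H_j\le\Gamma+\ln2,$$
and every term on the left is nonnegative. Over the $m$ lowest levels with $2^l\ge a_j$, the $\eta_l$ therefore sum to at least $m\ln2-\Gamma-O(1)$. This exceeds one for some $m$ with $2^m\lesssim e^\Gamma$.

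It follows that $\lambda_j\ge\exp(-O(e^\Gamma))$ for every $j<K$. By (5),
$$\Gamma\ge S_1\ge(K-1)\exp(-O(e^\Gamma)),$$
so $\Gamma\ge\ln\ln K-O(1)$. ∎
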